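\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Generalized Nash Equilibrium Seeking in Monotone Games with
$\operatorname{polylog}(1/\eps)$ Unilateral Trials and No Communication Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how little the players of a game need to observe in order to reach a variational generalized Nash equilibrium (v-GNE) quickly. The game has a monotone Lipschitz pseudo-gradient and an unknown compact convex feasible set in $\R^D$. The players have no communication network and never see each other's actions. They take turns according to a common clock. The mover proposes a change to one of its own coordinates, and learns privately whether the change is feasible and what its own noise-free cost is. Suppose that the feasible set lies between cubes of known radii $r$ and $R$ centered at the initial action. We give a deterministic rule that keeps the joint action feasible and reaches an $\eps$-approximate v-GNE in a number of steps polynomial in $D$, $R/r$ and $\log(1/\eps)$. None of these three dependences can be removed. In strongly monotone games, a variant of the rule makes the whole sequence of played actions converge at rate $O(\exp(-ct^{1/p}))$, where $p$ is an absolute constant. No genericity or interdependence assumption is needed. The proof shows that whenever groups of players fail to reach a v-GNE separately, the failure gives them a new way to signal to each other.
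\end{abstract}

\begin{IEEEkeywords}
Variational generalized Nash equilibrium, payoff-based learning, uncoupled dynamics, unknown shared constraints
\end{IEEEkeywords}

\section{Introduction}
In a generalized Nash equilibrium problem, the choices open to each player depend on what the others do, usually because they share a resource~\cite{FK}. Such games often have a continuum of equilibria. The standard selection is the variational equilibrium (v-GNE), at which all players value each shared resource equally at the margin~\cite{Rosen,KS}. This condition compares the private costs of different players, so reaching it takes some coordination. We study how much infrastructure this coordination requires.

Most distributed methods coordinate through Lagrange multipliers, which the players exchange over a network together with estimates of the joint action~\cite{Pavel,BBG,LPAL}. Linear rates are known for affine constraints under strong monotonicity and a rank condition~\cite{MengLi}. The exchange of multipliers is avoided in~\cite{YHE} for linear equality constraints, but the limit need not be variational. Tatarenko, Latafat and Bemporad~\cite{TLB} recently removed multipliers altogether by recasting the problem as a hierarchical variational inequality (VI). For strongly monotone games with nonlinear constraints, their distributed scheme achieves squared distance $O(1/t)$. It still needs a connected network, and every player must evaluate the gradient of a penalty built from all shared constraints. Merely monotone games with nonlinear constraints are treated by regularization in~\cite{TW}. Payoff-based methods~\cite{TK19,TK24} use cost values in place of gradients, but they reveal the constraint values to the players and update multipliers. The rate in~\cite{TK24} is $O(t^{-4/7})$ for strongly monotone games with affine constraints.

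We continue the program of~\cite{TLB} by also removing the network and the description of the constraints. A player can only try a unilateral change and see whether it is allowed and what it costs. We show that this suffices to solve merely monotone games in a number of steps that is polylogarithmic in the inverse accuracy, as for centralized cutting-plane methods. We are not aware of an earlier payoff-based method with such a guarantee for all monotone Lipschitz games, even without shared constraints.

Our players pass information through their actions, and this idea is not new. Play is treated as communication in~\cite{HM}, and collisions carry messages in multiplayer bandits~\cite{BP}. Rules that use only a player's own actions and payoffs are called completely uncoupled; see~\cite{FY,Bab,MYP}. The coordination results of~\cite{Bab,MYP} assume that the game is generic or interdependent, which ensures that players can affect each other. In our setting a channel between two players may not exist, or it may exist only in an exponentially small part of the action space. Our main observation is that the channels that are needed can always be found. Groups that can already signal internally solve their own VIs one after another. Either the combined result is an approximate v-GNE, or replaying pieces of the same moves exposes a new channel.

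Our results are as follows. All assume a compact convex feasible set, an interior starting point, a Lipschitz pseudo-gradient, known bounds on these data, and a common clock.
\begin{itemize}
\item For monotone games, we give a deterministic rule that reaches an $\eps$-v-GNE in a number of steps polynomial in the dimension $D$, the aspect ratio $R/r$ and $\log(1/\eps)$ (Theorem~\ref{th:main}). Cost readings may be rounded but must be repeatable. The number and smoothness of the constraints play no role.
\item Without monotonicity, the same reduction succeeds in a number of steps exponential in $D$ (Corollary~\ref{cor:general}).
\item For strongly monotone games with exact cost readings, all played actions converge at rate $O(\exp(-ct^{1/p}))$, faster than any power of $t$. The number of steps depends only polylogarithmically on the monotonicity constant (Theorem~\ref{th:strong}).
\item Every deterministic rule for monotone games needs $\Omega(D+R/r+\log(1/\eps))$ steps (Proposition~\ref{prop:lower}).
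\end{itemize}
The exponent $p$ is large, and the rule uses more memory than the scheme of~\cite{TLB}. The results determine, up to a polynomial, what this information allows. We do not propose the rule as a practical replacement for gradient methods.

Section~\ref{sec:problem} specifies the model, and Section~\ref{sec:decomp} develops the decomposition. Section~\ref{sec:central} describes the solver used within a group. Section~\ref{sec:distr} presents and analyzes the full rule, and Section~\ref{sec:lower} gives the lower bounds. Two auxiliary proofs are in the Appendix.

\subsection{Notation}
Let $[D]=\{1,\dots,D\}$. The Euclidean norm is $\|\cdot\|$, and $\Pi_K$ is the projection onto a closed convex set $K$. The coordinate vectors are $e_1,\dots,e_D$, and we put $e_0=0$. For $B\subseteq[D]$, $\R^B$ is the subspace of vectors that vanish outside $B$, and $x_B$ is the projection of $x$ onto it. A map $F$ is $\mu$-strongly monotone on a set if $\ip{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2$ on that set, and monotone if this holds with $\mu=0$.

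\section{Problem Formulation}\label{sec:problem}
Player $i\in[N]$ chooses $a^i\in\R^{d_i}$ and has cost $J^i(a)$, where $a\in\R^D$ is the joint action and $D=\sum_id_i$. The set $S\subseteq\R^D$ consists of the joint actions that satisfy all local and shared constraints. The pseudo-gradient is $M=(\nabla_{a^i}J^i)_{i\in[N]}$.

\begin{assumption}\label{as:set}
The set $S$ is compact and convex. For some $0<r\le R$, the initial action $a(0)$ satisfies
\[
a(0)+[-r,r]^D\subseteq S\subseteq a(0)+[-R,R]^D .
\]
\end{assumption}

\begin{assumption}\label{as:lip}
Each $J^i$ is convex and differentiable in $a^i$. On $S$, the map $M$ is $L$-Lipschitz and $\|M\|\le G$.
\end{assumption}

\begin{assumption}\label{as:mon}
The map $M$ is monotone on $S$.
\end{assumption}

\begin{definition}
A point $a\in S$ is an \emph{$\eps$-v-GNE} if
\[
\gap(a):=\max_{x\in S}\ip{M(a)}{a-x}\le\eps .
\]
For $\eps=0$ it is a \emph{v-GNE}.
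\end{definition}

At an $\eps$-v-GNE, no player can gain more than $\eps$ by a feasible deviation. If $M$ is $\mu$-strongly monotone with $\mu>0$, the v-GNE $a^\star$ is unique and
\begin{equation}\label{eq:dist}
\mu\|a-a^\star\|^2\le\ip{M(a)}{a-a^\star},\qquad a\in S.
\end{equation}

We treat each coordinate $k\in[D]$ as a separate \emph{agent}. Its cost $J_k$ is that of the player who owns it, so $M_k=\partial J_k/\partial a_k$. A player simply runs the rules of all its agents.

\begin{definition}[Unilateral trials]\label{def:model}
The agents move in cyclic order, one per step. The mover either passes or proposes a new value of its coordinate. A proposal is \emph{accepted} if the resulting joint action lies in $S$. Otherwise it is \emph{rejected} and the joint action does not change. A pass counts as accepted. The mover $k$, and nobody else, then observes whether it was accepted, and reads $\hat J_k(a)$ at the current joint action $a$. Here $\hat J_k$ is a fixed function with $|\hat J_k-J_k|\le\zeta$ on $S$.
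\end{definition}

Each agent knows its index, its initial coordinate, the step counter and the numbers $D,r,R,L,G,\eps$. It knows nothing else about $S$ or the costs. The joint action $a(t)$ is feasible at every step. As is usual in equilibrium seeking, the agents follow the prescribed rule.

\begin{remark}
Any successful rule must sometimes pass information through the constraints. Take $S=\{a\in[-1,1]^2:a_1+a_2\le\frac12\}$, $J_1=\frac12(a_1-1)^2$ and $J_2=\frac12(a_2-\theta)^2$ with $\theta\in[0,1]$. Then $a_1^\star=\frac34-\frac\theta2$, and agent~1 can learn about $\theta$ only from acceptances and rejections. On the other hand, a rule cannot begin by setting up a network. If $S$ is a box and each $J_k$ depends only on $a_k$, no agent can affect another. If one unknown corner of the box is cut off, the agents can interact, but only in one of $2^D$ orthants.
\end{remark}

Let $H=R\max\{G,LR\}$. Each agent can subtract its initial coordinate and measure actions in units of $R$ and costs in units of $H$. Unless stated otherwise, we therefore assume
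\begin{equation}\label{eq:norm}
a(0)=0,\qquad R=L=G=1 .
\end{equation}
In the construction we also round $r,\eps\le\frac12$ down to powers of two, and we put
\begin{equation}\label{eq:par}
\tau=\frac{\eps r}{32D^3},\qquad \xi=\frac{r\tau^2}{32D},\qquad h=\frac{\xi}{2D}.
\end{equation}
We require $\zeta\le h^2/2$. If $a$ and $a+he_k$ lie in $S$, let $V_k(a)$ be the quotient $(\hat J_k(a+he_k)-\hat J_k(a))/h$, rounded by a fixed rule to a nearest multiple of $h$. The discretization, reading and rounding errors are at most $h/2$, $h$ and $h/2$. Hence
\begin{equation}\label{eq:fd}
|V_k(a)-M_k(a)|\le2h=\xi/D .
\end{equation}

\section{Hierarchical Decomposition}\label{sec:decomp}
Any publicly known order of turns can be realized in the cyclic order by inserting passes, at a cost of at most $D$ steps per turn. We use such orders freely.

\subsection{Scripts}
A \emph{script} $\alpha$ is a finite list of instructions $\alpha[1],\alpha[2],\dots$. Each instruction tells one agent to pass or to propose a fixed value. The order of the agents is public, while the content of an instruction need only be known to its agent. The script \emph{moves} an agent if it contains a proposal of that agent. We write $\alpha\beta$ for concatenation.

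To \emph{run} a script, the agents start at $0$ and execute its instructions. They then go through the same turns in reverse, each mover restoring its previous value. The reverse moves revisit feasible points, so they are accepted and the run ends at $0$. Two runs of the same script give the same observations. A script is \emph{clean} if none of its proposals is rejected. In that case $\alpha(s)$ denotes the joint action after $s$ instructions, and the last of these points is its \emph{endpoint}.

Fix a small $\eta>0$, to be chosen in Proposition~\ref{prop:central}. Let $n_0=\lceil r^{-1}\ln(1/(r\eta))\rceil$, let $\theta_n=1-(1-r)^n$ for $0\le n\le n_0$, and let $\theta_{n_0+1}=1$. For $B\subseteq[D]$ and $y\in\R^D$, the \emph{ray script} $\rho_B(y)$ consists of $n_0+1$ sweeps through $[D]$. In sweep $n$, each $k\in B$ proposes $\theta_ny_k$ and every other agent passes. The length and the order of turns do not depend on $B$ or $y$. Define the slice $K_B=S\cap\R^B$.

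\begin{lemma}\label{lem:ray}
If $y_B\in(1-\eta)K_B$, then $\rho_B(y)$ is clean. If $\rho_B(y)$ is clean, then its endpoint is $y_B$, and so $y_B\in K_B$.
\end{lemma}

The proof is in Appendix~\ref{app:ray}.

\subsection{Links and Coalitions}
\begin{definition}
Given scripts $\alpha,\beta$ and positions $s,t\ge1$ in them, the \emph{test} $(\alpha,s;\beta,t)$ with bit $1$ is the script
\[
\alpha[1]\cdots\alpha[s-1]\;\,\beta[1]\cdots\beta[t-1]\;\,\alpha[s]\;\beta[t].
\]
With bit $0$, the instruction $\alpha[s]$ is replaced by a pass. The agent $j$ of $\alpha[s]$ is the \emph{sender}, and the agent $k$ of $\beta[t]$ is the \emph{receiver}. The test is a \emph{link} $j\to k$ if the observation of $k$ at the last instruction differs for the two bits.
\end{definition}

A test is \emph{calibrated} by running it once with each bit. The receiver then knows whether it is a link. If it is, the receiver can decode the sender's bit in every later run. The sender need not know whether anyone hears it.

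Let $\T$ be a list of calibrated tests. We say that $j$ \emph{reaches} $k$ if $j=k$ or a chain of links in $\T$ leads from $j$ to $k$. A \emph{coalition} is a maximal set of agents that all reach each other. If exactly $\ell$ agents reach the members of a coalition $B$, its \emph{slot} is $D(\ell-1)+\min B\in[D^2]$. Different coalitions have different slots.

\begin{lemma}\label{lem:bc}
(i) Suppose that each agent holds a string of $b$ bits. By running every test in $\T$ exactly $D^2(b+1)$ times, each agent can learn the strings of all agents that reach it. We call this a \emph{broadcast}.

(ii) One broadcast with $b=D$ lets each agent determine its coalition and its slot.

(iii) No agent reaches a coalition whose slot is smaller than its own.
\end{lemma}

\begin{proof}
(i) One run of all the tests lets every agent send one bit along all its outgoing links. Each agent keeps a table with $D$ entries, each blank or a string, initially containing only its own string. Sending the table takes $D(b+1)$ runs of $\T$, after which each agent fills in blanks from the tables it has received. A shortest chain has fewer than $D$ links, so $D$ repetitions suffice.

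(ii) Each agent broadcasts the set of senders of its incoming links. Agent $k$ thus learns which agents reach it and all links between them. A chain from $k$ to one of these agents uses only such agents. So $k$ can compute both its coalition and $\ell$.

(iii) Suppose that $B$ reaches another coalition $B'$. Every agent that reaches $B$ also reaches $B'$, while the members of $B'$ do not reach $B$. Thus $B'$ has the larger $\ell$, and so the larger slot.
\end{proof}

\subsection{Collisions and Decoupling}
The next two lemmas contain the main idea. The first says that an incompatibility between two groups always produces a channel, and that the channel works in both directions.

\begin{lemma}\label{lem:col}
Let $\alpha$ and $\beta$ be clean scripts that move disjoint sets of agents. Suppose that $\alpha(s)+\beta(t)\notin S$ for some $s,t$. Then for some such pair, the tests $(\alpha,s;\beta,t)$ and $(\beta,t;\alpha,s)$ are links $j\to k$ and $k\to j$, where $\alpha$ moves $j$ and $\beta$ moves $k$.
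\end{lemma}

\begin{proof}
Choose the pair with $s+t$ minimal. Both scripts are clean, so $s,t\ge1$. By minimality, $\alpha(s')+\beta(t')\in S$ whenever $s'+t'<s+t$. In particular, $\alpha[s]$ and $\beta[t]$ are proposals. Call their agents $j$ and $k$.

The first $s+t-2$ instructions of $(\alpha,s;\beta,t)$ are accepted and lead to $\alpha(s-1)+\beta(t-1)$. With bit $0$, the last proposal leads to $\alpha(s-1)+\beta(t)\in S$ and is accepted. With bit $1$, the joint action first becomes $\alpha(s)+\beta(t-1)\in S$, and the last proposal is rejected. Hence this test is a link $j\to k$. The other test is symmetric.
\end{proof}

The second lemma says that if no single outsider can obstruct a group, then optimality on the group's slice implies optimality on all of $S$.

\begin{lemma}\label{lem:dec}
Let $z\in K_B$ and $v\in\R^B$ satisfy $\ip{v}{z-u}\le\delta$ for all $u\in K_B$. If $z\pm re_j\in S$ for every $j\notin B$, then
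\[
\ip{v}{z-x_B}\le(1+D/r)\,\delta\qquad\text{for all }x\in S .
\]
\end{lemma}

\begin{proof}
Write $x=x_B+x'$. Since $\|x'\|_1\le D$, the point $z-(r/D)x'$ is a convex combination of $z$ and the points $z\pm re_j$, $j\notin B$. It therefore lies in $S$. For $\lambda=r/(D+r)$, the point
\[
u=\lambda x+(1-\lambda)\bigl(z-\tfrac rDx'\bigr)=z+\lambda(x_B-z)
\]
lies in $S\cap\R^B$. Hence $\lambda\ip{v}{z-x_B}\le\delta$.
\end{proof}

\section{Centralized Cutting-Plane Scheme}\label{sec:central}
Fix a nonempty $B\subseteq[D]$, and put $d=|B|$, $K=K_B$ and $K'=(1-\tau)K$. The solver in this section works in $\R^B$ and makes two kinds of queries.
\begin{itemize}
\item A \emph{membership query} at $y$ is answered ``yes'' only if $y\in K$, and ``no'' only if $y\notin(1-\eta)K$.
\item An \emph{operator query} at $y$ is answered by a vector $v(y)\in\R^B$ whose entries are multiples of $h$. We require $\|v(y)-F(y)\|\le\xi$ for a $1$-Lipschitz map $F$ with $\|F\|\le1$.
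\end{itemize}
The map $F$ need only be defined at the points where an operator query has been answered. This matters below, because a coalition may be unable to evaluate its costs on all of $K$.

That monotone VIs can be solved by the ellipsoid method is known~\cite{NOR}. Our cut uses the direction of Solodov and Tseng~\cite{ST}, and extragradient cuts are combined with the ellipsoid method in~\cite{AFSZ}. We include a proof because we need the form above.

We use two results from~\cite{GLS}. First, for rational $x\in\R^B$ with $\|x\|_\infty\le2$, membership queries suffice to compute a point $P(x)$ with
\begin{equation}\label{eq:proj}
\|P(x)-\Pi_{K'}(x)\|\le\xi
\end{equation}
in deterministic polynomial time (see Appendix~\ref{app:proj}). Second, the central-cut ellipsoid method~\cite[Sec.~3.2]{GLS} replaces an ellipsoid by one that contains a prescribed half of it and has at most $e^{-1/(5d)}$ times its volume. Polynomially many such updates can be done with numbers of polynomial length. For $d=1$, both reduce to bisection.

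\begin{algorithm}[t]
\caption{Centralized cutting-plane scheme}\label{alg:central}
\begin{algorithmic}[1]
\State Start from the ball of radius $\sqrt d$ about $0$ in $\R^B$.
\Loop
\State Let $x$ be the center of the current ellipsoid.
\If{$|x_k|>1$ for some $k$ (take the smallest)}
\State $w=\operatorname{sign}(x_k)e_k$
\Else
\State $\bar x=P(x)$, \quad $y=P(x-\frac12v(\bar x))$
\State $w=x-y-\frac12(v(\bar x)-v(y))$
\State If $\|w\|\le\tau$, stop and return $y$.
\EndIf
\State Update the ellipsoid, keeping $\{u:\ip{w}{x-u}\ge0\}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:central}
There are $Q$ and $\eta\in(0,\tau/2]$, depending only on $D,r,\eps$, such that $Q$ and $\log(1/\eta)$ are polynomial in $D$ and $\log(1/(r\eps))$ and the following hold for Algorithm~\ref{alg:central}.

(i) Every operator query is made at a point $y$ with $y+he_k\in(1-\eta)K$ for all $k\in B\cup\{0\}$.

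(ii) A returned point $y$ satisfies $\ip{v(y)}{y-u}\le7D\tau$ for all $u\in K$.

(iii) If $F$ is monotone, the algorithm stops within $Q$ queries.
\end{proposition}

\begin{proof}
Take $\eta\le\tau/2$ small enough for~\eqref{eq:proj} to hold during the first $1+\lceil5D^2\ln(D/\xi)\rceil$ iterations, as in Appendix~\ref{app:proj}. Let $Q$ bound the number of queries in these iterations. The algorithm is never run for longer.

(i) The points $y+he_k$ are within $2\xi$ of $K'$. Since $K$ contains the ball of radius $r$ in $\R^B$, every point within $2\xi$ of $K'$ lies in $(1-\tau+2\xi/r)K\subseteq(1-\tau/2)K$.

(ii) Consider an iteration in which $y$ is computed. Let $y^\circ=\Pi_{K'}(x-\frac12v(\bar x))$, and put
\[
g=x-\tfrac12v(\bar x)-y,\qquad g^\circ=x-\tfrac12v(\bar x)-y^\circ .
\]
Then $w=g+\frac12v(y)$. We have $\|v\|\le2$ and $\|g\|,\|g^\circ\|\le3\sqrt d$. For $u\in K'$, the projection inequality $\ip{g^\circ}{u-y^\circ}\le0$ gives
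\begin{align}\label{eq:normal}
\ip{g}{u-y}&\le\ip{g^\circ}{y^\circ-y}+\ip{y^\circ-y}{u-y}\notag\\
&\le5\sqrt d\,\xi .
\end{align}
If $\|w\|\le\tau$, it follows that $\ip{v(y)}{y-u}\le\sqrt d(4\tau+10\xi)$ on $K'$. Passing from $K'$ to $K$ adds at most $2\sqrt d\,\tau$. Since $10\xi\le\tau$, this proves (ii).

(iii) Consider an iteration in which $y$ is computed and $\|w\|>\tau$. Put $\Delta=\|x-y\|$. Nonexpansiveness gives $\|\Pi_{K'}(x)-y^\circ\|\le\|x-y^\circ\|$, and so $\|\bar x-y\|\le\Delta+3\xi$. Therefore
\[
\|w-(x-y)\|=\tfrac12\|v(\bar x)-v(y)\|\le\tfrac12(\Delta+5\xi).
\]
As $\|w\|>10\xi$, this forces $\Delta>5\xi$, and hence $\|w-(x-y)\|\le\Delta$. Expanding the square yields
\begin{equation}\label{eq:deep}
\ip{w}{x-y}\ge\tfrac12\|w\|^2>\tfrac12\tau^2 .
\end{equation}

Suppose that $n\ge1$ iterations are completed without stopping. Let $y_1,y_2,\dots$ be the points $y$ computed in them. There is at least one, since the first center is $0$. The matrix $A_{ij}=\ip{F(y_i)}{y_i-y_j}$ satisfies $A_{ij}+A_{ji}\ge0$. Thus $\lambda^\top A\lambda\ge0$ for every probability vector $\lambda$. By the minimax theorem, there is a point $y^\star$ in the convex hull of the $y_i$ with $\ip{F(y_i)}{y_i-y^\star}\ge0$ for all $i$.

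Let $\|u-y^\star\|\le\xi$. Then $u$ is within $2\xi$ of $K'$, so $u\in K$ and $u$ survives all coordinate cuts. In each of the other iterations, $\ip{v(y)}{y-u}\ge-4\sqrt d\,\xi$, while~\eqref{eq:normal} gives $\ip{g}{y-u}\ge-11\sqrt d\,\xi$. Together with~\eqref{eq:deep} and~\eqref{eq:par},
\[
\ip{w}{x-u}\ge\tfrac12\tau^2-13\sqrt d\,\xi>0 .
\]
The last ellipsoid therefore contains a ball of radius $\xi$. Comparing volumes gives $n\le5d^2\ln(\sqrt d/\xi)$.
\end{proof}

\section{Distributed Scheme}\label{sec:distr}
The full rule is Algorithm~\ref{alg:distr}. In each phase the coalitions act in the order of their slots. Each coalition solves a VI on its own slice, evaluating its costs while the earlier coalitions replay their solutions and the later ones stay at $0$. The agents then search these solutions for new links.

\begin{algorithm}[t]
\caption{Equilibrium seeking by unilateral trials}\label{alg:distr}
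\begin{algorithmic}[1]
\State Let $\T$ be empty and $m=D^2$.
\For{each of $D^2$ phases}
\State Using $\T$, each agent finds its coalition and slot. Let $B_q$ be the coalition with slot $q$, or $\emptyset$ if there is none.
\For{$q=1,\dots,m$}
\State $B_q$ simulates Algorithm~\ref{alg:central} and obtains $z_q\in\R^{B_q}$. If $B_q=\emptyset$, then $z_q=0$.
\State For $k=0,\dots,D$, define the scripts
\[
\beta_q^k=\rho_{B_q}(z_q+he_k),\qquad\alpha_q^k=\beta_1^k\cdots\beta_q^k .
\]
\EndFor
\State Let $\mathcal F$ consist of all $\alpha_q^k$ and $\beta_q^k$ and, for each $j\in[D]$, the three one-instruction scripts in which $j$ proposes $r$, proposes $-r$, or passes.
\State Calibrate every test $(\alpha,s;\beta,t)$ with $\alpha,\beta\in\mathcal F$, and append it to $\T$.
\EndFor
\State Execute the last $\alpha_m^0$ without reversing it, and pass from then on.
\end{algorithmic}
\end{algorithm}

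We now specify the simulation by $B=B_q$. Every member keeps its own copy of Algorithm~\ref{alg:central}. The slot is divided into $Q$ periods of fixed length, one per query. Each period has room for one run of a ray script, $D+1$ runs of $\alpha_{q-1}^0$ followed by a ray script, and one broadcast of $O(\log(1/h))$ bits. Here $\alpha_0^k$ is the empty script.
\begin{itemize}
\item For a membership query at $y$, the answer is ``no'' if $\|y\|_\infty>1$. Otherwise $\rho_B(y)$ is run, and the members broadcast whether they were rejected. The answer is ``yes'' exactly when none was.
\item For an operator query at $y$, the scripts $\alpha_{q-1}^0\,\rho_B(y+he_k)$, $k\in B\cup\{0\}$, are run. Each is followed, before reversal, by a sweep of passes in which the members read their costs. The members broadcast whether they were rejected and, if not, their rounded difference quotients clipped to $[-2,2]$. If any member was rejected, the coalition \emph{aborts} and sets $z_q=y$. Otherwise the answer is
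\begin{equation}\label{eq:answer}
v(y)=\textstyle\sum_{k\in B}V_k(c+y)\,e_k ,
\end{equation}
where $c$ is the joint action reached by $\alpha_{q-1}^0$.
\end{itemize}
In every period, the agents outside $B$ execute their own instructions in $\alpha_{q-1}^0$, pass in the ray scripts, and take part in the broadcast with a dummy string. Unused ray scripts consist of passes. The timetable is thus public, and an agent needs to know only its own coalition and slot in order to follow it.

\subsection{Convergence Analysis}
We first check that the simulation is well defined. By Lemma~\ref{lem:bc}, all members of $B$ receive the same answers, so their copies agree. Membership answers are valid by Lemma~\ref{lem:ray}. The point $c$ in~\eqref{eq:answer} is the same throughout the slot, and $c_B=0$. At every answered operator query, the points $c+y$ and $c+y+he_k$, $k\in B$, lie in $S$. By~\eqref{eq:fd}, the answers are valid for $F(y)=M(c+y)_B$, and this map is monotone under Assumption~\ref{as:mon}.

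By Proposition~\ref{prop:central}(iii), the coalition either stops or aborts within its slot. In both cases $z_q$ is the point of an operator query. Proposition~\ref{prop:central}(i) and Lemma~\ref{lem:ray} then show that
\begin{equation}\label{eq:clean}
\text{every script }\beta_q^k\text{ is clean.}
\end{equation}

Call a phase \emph{quiet} if the tests appended in it leave the relation ``reaches'' unchanged.

\begin{lemma}\label{lem:quiet}
In a quiet phase, $\alpha_m^0$ is clean and its endpoint $z=z_1+\dots+z_m$ is an $\eps$-v-GNE.
\end{lemma}

\begin{proof}
Suppose that $\alpha,\beta\in\mathcal F$ are clean and that no coalition contains both an agent moved by $\alpha$ and an agent moved by $\beta$. Then
\begin{equation}\label{eq:compat}
\alpha(s)+\beta(t)\in S\qquad\text{for all }s,t .
\end{equation}
Otherwise Lemma~\ref{lem:col} would give links in both directions between two different coalitions, and the phase would not be quiet.

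\emph{Step 1: feasibility.} We show by induction on $q$ that every $\alpha_q^k$ is clean. For $q=1$ this is~\eqref{eq:clean}. For $q>1$, apply~\eqref{eq:compat} to $\alpha_{q-1}^k$ and $\beta_q^k$, with $s$ equal to the length of $\alpha_{q-1}^k$. It shows that all instructions of $\beta_q^k$ are accepted when they follow $\alpha_{q-1}^k$. In particular, $\alpha_m^k$ has endpoint $z+he_k\in S$.

It also follows that no coalition aborted. Indeed, for $k\in B_q\cup\{0\}$ we have $\alpha_{q-1}^k=\alpha_{q-1}^0$. So the scripts run for the operator query at $z_q$ were the clean scripts $\alpha_q^k$.

\emph{Step 2: each coalition is optimal against all of $S$.} Let $B_q\ne\emptyset$, and let $v_q$ be the answer to the operator query at $z_q$. For $j\notin B_q$, apply~\eqref{eq:compat} to $\beta_q^0$ and the clean scripts in which $j$ proposes $\pm r$. This gives $z_q\pm re_j\in S$. By Proposition~\ref{prop:central}(ii) and Lemma~\ref{lem:dec},
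\begin{equation}\label{eq:block}
\ip{v_q}{z_q-x_{B_q}}\le14D^2\tau/r\qquad\text{for all }x\in S .
\end{equation}

\emph{Step 3: later coalitions do not change $v_q$.} Let $j\in B_q$, $k\in\{0,j\}$ and $\alpha=\alpha_m^k$. Suppose that $\hat J_j(\alpha(s))\ne\hat J_j(\alpha(s-1))$ for some position $s$ beyond the prefix $\alpha_q^k$. Then $\alpha[s]$ is a proposal by an agent $i$ whose slot exceeds $q$. If $\beta$ is the script in which $j$ passes, the test $(\alpha,s;\beta,1)$ is a link $i\to j$. By Lemma~\ref{lem:bc}(iii), $i$ did not reach $j$ before, so the phase is not quiet, a contradiction.

Hence $\hat J_j$ has the same value at the endpoints of $\alpha_q^k$ and $\alpha_m^k$, both for $k=0$ and for $k=j$. This gives $V_j(z)=V_j(z_1+\dots+z_q)$, which is the $j$th entry of $v_q$. Thus $V(z)=\sum_qv_q$, the sum being over the nonempty coalitions.

\emph{Step 4: summation.} The coalitions partition $[D]$, so there are at most $D$ of them. By~\eqref{eq:fd}, \eqref{eq:block} and~\eqref{eq:par}, every $x\in S$ satisfies
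\begin{align*}
\ip{M(z)}{z-x}&\le\textstyle\sum_q\ip{v_q}{z_q-x_{B_q}}+2\xi\\
&\le14D^3\tau/r+2\xi\le\eps .\qedhere
\end{align*}
\end{proof}

We can now state the main result, in the original units.

\begin{theorem}\label{th:main}
There is an absolute constant $p$ with the following property. Let Assumptions~\ref{as:set}--\ref{as:mon} hold, let $0<\eps\le H/2$, and let $\zeta\le H(\eps r/(2DHR))^p$. Under Algorithm~\ref{alg:distr}, the joint action is an $\eps$-v-GNE and no longer changes after
\[
\Bigl(2D\,\frac Rr\,\log_2\frac H\eps\Bigr)^p
\]
steps of the model in Definition~\ref{def:model}.
\end{theorem}

\begin{proof}
We work in the units~\eqref{eq:norm}. For $p$ large enough, the bound on $\zeta$ implies $\zeta\le h^2/2$.

Each phase that is not quiet adds an ordered pair of distinct agents to the relation ``reaches''. There are only $D(D-1)$ such pairs, so one of the $D^2$ phases is quiet.

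The agents may be unable to recognize this phase, but they do not need to. Algorithm~\ref{alg:central} is deterministic, observations are repeatable, and broadcasts within a coalition are exact. Therefore the slots, the points $z_q$ and the family $\mathcal F$ depend on $\T$ only through the relation ``reaches''. The phase after a quiet phase thus produces the same scripts and the same tests, and is quiet as well. So the last phase is quiet, and Lemma~\ref{lem:quiet} applies to the final joint action.

It remains to count steps. A ray script has length $n=D(n_0+1)$, which is $O((D/r)\log(1/(r\eta)))$. Each family $\mathcal F$ has $O(D^3)$ scripts of length at most $D^2n$. Hence the number and the lengths of the tests in $\T$ are polynomial in $D$ and $n$. The algorithm makes $O(D^4Q)$ broadcasts of $O(D+\log(1/h))$ bits. Apart from these and the calibrations, it makes $O(D^5Q)$ runs of scripts of length $O(D^2n)$. By Lemma~\ref{lem:bc} and Proposition~\ref{prop:central}, the total is polynomial in $D$, $1/r$ and $\log(1/\eps)$.
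\end{proof}

Monotonicity was used only to make Algorithm~\ref{alg:central} stop. The reduction therefore applies to all jointly convex games with a Lipschitz pseudo-gradient.

\begin{corollary}\label{cor:general}
Let Assumptions~\ref{as:set} and~\ref{as:lip} hold, and let $\eps$ and $\zeta$ be as in Theorem~\ref{th:main}. Then a deterministic rule reaches an $\eps$-v-GNE within $(2DHR/(\eps r))^{O(D)}$ steps and stays there.
\end{corollary}

\begin{proof}
In Algorithm~\ref{alg:central}, let $x$ run through a grid that forms a $\xi$-net of the unit cube of $\R^B$, instead of through the ellipsoid centers. Choose $Q$ and $\eta$ for this search. Parts (i) and (ii) of Proposition~\ref{prop:central} keep their proofs, so it suffices to show that the search stops.

Suppose that it does not. By Kirszbraun's theorem, $F$ extends from the queried points to a $1$-Lipschitz map on $\R^B$. By Brouwer's theorem, there is a point $x^\star=\Pi_{K'}(x^\star-\frac12F(x^\star))$. At a grid point with $\|x-x^\star\|\le\xi$, we obtain in turn
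\begin{align*}
\|\bar x-x^\star\|&\le2\xi, & \|v(\bar x)-F(x^\star)\|&\le3\xi,\\
\|y-x^\star\|&\le4\xi, & \|v(y)-F(x^\star)\|&\le5\xi .
\end{align*}
Hence $\|w\|\le9\xi\le\tau$ at that point, a contradiction.
\end{proof}

\subsection{Strongly Monotone Games}
Algorithm~\ref{alg:distr} needs the accuracy in advance, and it keeps returning to $a(0)$ until it stops. Under strong monotonicity we can avoid both features by restarting it in shrinking boxes. This gives a bound on every played action, which can be compared directly with the last-iterate rate of~\cite{TLB}. In this subsection we use the original units.

\begin{theorem}\label{th:strong}
Let Assumptions~\ref{as:set} and~\ref{as:lip} hold, let $M$ be $\mu$-strongly monotone on $S$ for a known $\mu>0$, and let $\zeta=0$. There are an absolute constant $p$ and a deterministic rule such that, for every $\delta\in(0,R/2]$,
\[
\|a(t)-a^\star\|_\infty\le\delta\quad\text{for all }\;
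t\ge\Bigl(2D\,\frac Rr\,\log_2\frac H{\mu R\delta}\Bigr)^p .
\]
In particular, $\|a(t)-a^\star\|=O(\exp(-ct^{1/p}))$ for some $c>0$ depending on $D$ and $R/r$.
\end{theorem}

\begin{proof}
Put $\lambda_n=2^{-n}$. Stage $n=0,1,\dots$ starts at a joint action $b_n$ with
\begin{equation}\label{eq:inv}
b_n+\lambda_n[-r,r]^D\subseteq S,\qquad\|b_n-a^\star\|_\infty\le2\lambda_nR .
\end{equation}
This holds for $b_0=a(0)$. In stage $n$, the agents run Algorithm~\ref{alg:distr} without its last line on
\[
S_n=S\cap\bigl(b_n+2\lambda_n[-R,R]^D\bigr),
\]
starting from $b_n$, with radii $\lambda_nr$ and $2\lambda_nR$ and accuracy $\eps_n=\mu\lambda_{n+1}^2R^2$. The algorithm proposes no value outside its outer cube, so acceptance in $S$ and in $S_n$ coincide.

Each agent obtains its own coordinate of an $\eps_n$-v-GNE $z$ of the game on $S_n$. Since $a^\star\in S_n$, inequality~\eqref{eq:dist} gives $\|z-a^\star\|\le\lambda_{n+1}R$. Put
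\[
b_{n+1}=(1-\lambda_{n+1})z+\lambda_{n+1}a(0).
\]
By convexity and Assumption~\ref{as:set}, this point satisfies~\eqref{eq:inv} for $n+1$.

Every point of the segment from $b_n$ to $b_{n+1}$ is the center of a cube of radius $\lambda_{n+1}r$ contained in $S$. Moreover, $\|b_{n+1}-b_n\|_\infty\le6\lambda_{n+1}R$. The agents can therefore move from $b_n$ to $b_{n+1}$ in $\lceil6R/r\rceil$ sweeps with equal increments, without any rejection. This ends the stage.

Throughout stage $n$, we have $\|a(t)-a^\star\|_\infty\le4\lambda_nR$. The value of $H$ for this stage lies between $16\eps_n$ and $2^{n+4}\eps_nH/(\mu R^2)$. By Theorem~\ref{th:main}, the length of the stage is polynomial in $D$, $R/r$, $n$ and $\log(H/(\mu R^2))$. Summing over $n\le\lceil\log_2(4R/\delta)\rceil$ and using $H\ge\mu R^2$ proves the claim.
\end{proof}

For the costs $J^i=\frac12\|a^i-y^i\|^2$, the v-GNE is $\Pi_S(y)$. The lack of a decentralized way to compute this projection is one of the motivations of~\cite{TLB}. Theorem~\ref{th:strong} shows that unilateral trials compute it, even if each player knows only its own block of $y$.

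\section{Lower Bounds}\label{sec:lower}
The next result shows that the bound of Theorem~\ref{th:main} is optimal up to its exponent.

\begin{proposition}\label{prop:lower}
Let $D\ge2$, $R=L=G=1$, $r\le\frac12$, $\eps\le\frac14$ and $\zeta=0$. Suppose that a deterministic rule makes $a(T)$ an $\eps$-v-GNE in every game satisfying Assumptions~\ref{as:set}--\ref{as:mon}. Then
\[
T\ge\max\Bigl\{\frac D2,\ \frac1{8r},\ \log_2\frac1{2\eps}\Bigr\}.
\]
\end{proposition}

\begin{proof}
All three examples have $a(0)=0$, a constant pseudo-gradient $M$, and costs $J^i(a)=\ip{M^i}{a^i}$.

First let $S=[-1,1]^D$ and $M=-D^{-1/2}(1,\dots,1)$. At least $D-T$ coordinates of $a(T)$ vanish, so $\eps\ge(D-T)/\sqrt D$. This gives $T\ge D/2$.

Next let $S=\{a\in[-1,1]^D:|a_1-a_2|\le2r\}$ and $M=-e_1$. Then $\gap(a)=1-a_1$, and one step changes $a_1$ by at most $4r$. This gives $T\ge1/(8r)$.

Finally let $S=\{a\in[-1,1]^D:a_1\le s\}$ with unknown $s\in[\frac12,1]$, and let $M=-e_1$. The point $a(T)$ is determined by the pattern of acceptances, so it takes at most $2^T$ values. Each value is an $\eps$-v-GNE only for $s$ in an interval of length $\eps$. Hence $2^T\eps\ge\frac12$.
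\end{proof}

\section{Conclusion}
In a monotone Lipschitz game on a convex body, players who start at an interior point, share a clock, and observe only their own costs and the fate of their own proposals can reach an $\eps$-v-GNE in a number of steps polynomial in $D$, $R/r$ and $\log(1/\eps)$. They need no multipliers, no network and no description of the constraints, because every interaction that obstructs equilibrium can also be used to signal.

Our argument relies on synchronized turns and repeatable observations, and it excludes equality constraints. We leave open the noisy and asynchronous cases, the best exponent, and whether the dependence on $\log(1/\eps)$ can be made linear.

\appendices
\section{Proof of Lemma~\ref{lem:ray}}\label{app:ray}
The second claim holds because the last sweep proposes the coordinates of $y_B$. For the first, let $y_B\in(1-\eta)S$ and $\theta\in[0,1]$. By convexity,
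\[
\theta y_B+\bigl(1-\theta(1-\eta)\bigr)[-r,r]^D\subseteq S .
\]
The radius of this cube is at least $r\max\{1-\theta,\eta\}$. Sweep $n+1$ starts at $\theta_ny_B$ and changes each coordinate by at most $\theta_{n+1}-\theta_n$. This difference equals $r(1-\theta_n)$ for $n<n_0$, and it equals $(1-r)^{n_0}\le r\eta$ for $n=n_0$. The whole sweep therefore stays in the cube about $\theta_ny_B$, and all its proposals are accepted.\hfill$\square$

\section{Approximate Projections}\label{app:proj}
Let $K^\delta$ be the set of points within distance $\delta$ of $K$, and let $K^{-\delta}$ be the set of points whose $\delta$-ball lies in $K$. Given rational $y$ and $\delta>0$, a \emph{weak membership oracle} correctly asserts either that $y\in K^\delta$ or that $y\notin K^{-\delta}$. We use~\cite[Thm.~4.3.13]{GLS}, which goes back to Yudin and Nemirovski. Suppose that a convex body $K$ is given by such an oracle, with known inscribed and circumscribed balls, and that a convex function $f$ is given by an evaluation oracle. Then, for rational $\delta_0>0$, a deterministic oracle-polynomial algorithm finds $y\in K^{\delta_0}$ with $f(y)\le f(u)+\delta_0$ for all $u\in K^{-\delta_0}$.

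Apply this to $f(u)=\|u-x'\|^2$, where $x'=x/(1-\tau)$, and let $u^\star=\Pi_K(x')$. The function $f$ is $O(\sqrt d)$-Lipschitz on $K^1$, and $(1-\delta_0/r)u^\star\in K^{-\delta_0}$ for $\delta_0\le r$. Strong convexity then gives
\[
\|\Pi_K(y)-u^\star\|^2\le f(\Pi_K(y))-f(u^\star)=O(d\delta_0/r).
\]
If $\delta_0$ is a small constant multiple of $r\xi^2/d$, then $\|y-u^\star\|\le\xi$. Since $\Pi_{K'}(x)=(1-\tau)u^\star$, the point $P(x)=(1-\tau)y$ satisfies~\eqref{eq:proj}.

It remains to supply the oracle. If $y\in K^{-\delta}$, then $(1+\delta/\sqrt d)y\in K$. Hence $K^{-\delta}\subseteq(1-\eta)K$ whenever $\delta\ge2\sqrt d\,\eta$ and $\eta\le\frac12$. For such $\delta$, the membership queries of Section~\ref{sec:central} form a weak membership oracle. On inputs of polynomial length, an oracle-polynomial algorithm uses only tolerances $\delta$ of polynomial length. A single $\eta$, with $\log(1/\eta)$ polynomial in $D$ and $\log(1/(r\eps))$, therefore serves for all calls.

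\end{document}
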